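# Multi-Agent Path Finding on Arbitrary Digraphs with Few Holes: algorithms and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Agent Path Finding (MAPF) asks for a sequence of moves that takes each agent on a graph to its own target. A move shifts one agent to an adjacent unoccupied vertex, called a hole. The problem is polynomial on strongly connected digraphs and NP-complete on general ones. We extend the polynomial result to all digraphs, for instances of bounded *width*. The width $w$ is the largest number of agents that must cross a cut in the best topological order of the strongly connected components. On any digraph with $n$ vertices, our algorithm decides feasibility and finds a solution in time $n^{O(w+1)}$. The width is zero on strongly connected digraphs, and it never exceeds the number $h$ of holes. Hence, for every fixed $h$, MAPF is polynomial on all digraphs, however many agents there are. Under the Exponential Time Hypothesis, the linear growth of the exponent in $w$, or in $h$, cannot be avoided, even on acyclic digraphs.

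## I. INTRODUCTION

Agents stand on distinct vertices of a digraph and move along its arcs, one at a time, into unoccupied vertices. The MAPF problem is to bring all of them to prescribed targets. A typical application is a fleet of guided vehicles in a crowded warehouse.

When the layout is strongly connected, every move can be undone. This is no longer true if the layout has one-way exits, or if one-way connections join several working areas. A vehicle that changes area never comes back, and its arrival or departure changes the space available to the others. This paper deals with such layouts.

**Literature review.** On undirected graphs, Wilson [17] described the reachable configurations of biconnected graphs with one hole. Kornhauser, Miller and Spirakis [8] gave a polynomial algorithm for all graphs and any number of holes. Linear-time feasibility tests are given in [2], [7], [19].

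On digraphs, Wu and Grumbach [18] studied a single robot among movable obstacles. Botea, Bonusi and Surynek [3] solved MAPF on strongly biconnected digraphs with at least two holes. Our starting point is the work of Ardizzoni, Saccani, Consolini and Locatelli [1]. For strongly connected digraphs with at least two holes, they give a linear-time feasibility test and a polynomial planner. Nebel [12], [13] showed that the strongly connected case is polynomial for any number of holes, even with synchronous rotations. He also proved that the general problem is NP-complete, already on acyclic digraphs [11], [13].

These polynomial MAPF algorithms for digraphs rely on strong connectivity. Without it, exhaustive search is polynomial for a fixed number of agents, but this says nothing about crowded instances. To our knowledge, the complexity on general digraphs was not known even for two holes.

**Statement of contribution.** We work in the model of [1], which has no synchronous rotations. We associate to each instance a width $w$ (Definition II.2) and prove two results.

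1. On every digraph and for every number of holes, algorithm diBW (digraph, Bounded Width) decides feasibility and finds a solution in time $n^{O(w+1)}$ (Theorem V.6). The setting of [1] has $w=0$. The running time is also polynomial on arbitrary digraphs if the number $h$ of holes is fixed, or if the number of agents that change strongly connected component is fixed.
2. Feasibility on acyclic digraphs is W[1]-hard with parameter $h$. Under the Exponential Time Hypothesis (ETH), it cannot be decided in time $f(h)\,n^{o(h)}$ or $f(w)\,n^{o(w)}$ for any computable $f$ (Theorem VI.1).

The main difficulty lies inside a single component. One arrival can split a class of mutually reachable configurations into exponentially many classes, and later departures depend on which class was chosen. We cut the component into regions that exchange few agents, and show that only a few agents need to be followed in each region.

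## II. PROBLEM DEFINITION

Let $D=(V,E)$ be a digraph with $n\ge2$ vertices, and let $P$ be a set of *pebbles* (agents). A *configuration* is an injective map $\mathcal A:P\to V$. The $h=n-|P|$ unoccupied vertices are the *holes*. A *move* takes one pebble along an arc into a hole, and a *plan* is a sequence of moves.

**Definition II.1 (MAPF problem).** Given $D$ and configurations $\mathcal A^s,\mathcal A^t$, find a plan that takes every pebble $p$ from its start $\mathcal A^s(p)$ to its target $\mathcal A^t(p)$. The instance is *feasible* if such a plan exists.

We assume throughout that $D$ contains a path from the start of each pebble to its target. Other instances are infeasible and are recognized in polynomial time.

A *component* is a strongly connected component of $D$. A set $X\subseteq V$ is *initial* if no arc goes from $V\setminus X$ to $X$. Initial sets are unions of components and are closed under union and intersection. Let $\varphi(X)$ be the number of pebbles with start in $X$ and target outside $X$. An order $C_1,\dots,C_m$ of the components is *topological* if every set $X_i=C_1\cup\dots\cup C_i$ is initial. We put $X_0=\emptyset$.

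**Definition II.2.** The *width* of a topological order is $\max_i\varphi(X_i)$. The width $w$ of the instance is the least width of a topological order.

**Observation II.3.** Let $\mu$ be the number of pebbles whose start and target lie in different components. Then $w\le\min\{h,\mu\}$. In particular, $w=0$ if $D$ is strongly connected.

*Proof.* Let $X$ be initial. Clearly $\varphi(X)\le\mu$. A pebble with target in $X$ starts in $X$, so
$$\varphi(X)=|\mathcal A^s(P)\cap X|-|\mathcal A^t(P)\cap X|.\tag{1}$$
This is at most $|X\setminus\mathcal A^t(P)|\le h$. ∎

The width can be much smaller than both $h$ and $\mu$. For instance, a long row of components, each sending one pebble to the next, has width one.

**Example II.4.** Take a star with center $c$, leaves $x,y,z$ and arcs in both directions. Add vertices $s,t$ and arcs $(s,c),(z,t)$. The pebbles on $x$ and $y$ must be exchanged, the pebble on $z$ must reach $t$, and the pebble on $s$ must reach $z$. If the departure from the star precedes the arrival, the star has two holes in between, and the exchange can be made. In the opposite order it cannot. Thus the timing of arrivals and departures affects pebbles that never leave their component.

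## III. MAPF ON UNDIRECTED GRAPHS

This section collects the known tools. Let $G$ be a connected undirected graph with $\nu$ vertices. We write $\mathcal A\approx\mathcal B$ if a plan on $G$ leads from $\mathcal A$ to $\mathcal B$. This is an equivalence relation. Let $\mathcal A-p$ denote $\mathcal A$ with pebble $p$ deleted. We use two elementary facts.

- If $\mathcal A\approx\mathcal B$, then $\mathcal A-p\approx\mathcal B-p$, since we can omit the moves of $p$.
- The holes of a connected subgraph can be brought onto any equally large set of its vertices, by moves inside that subgraph. Such moves can be found in polynomial time (see [2], [19]).

**Theorem III.1 [8].** In polynomial time, one can decide whether $\mathcal A\approx\mathcal B$ and, if so, find a plan with $O(\nu^3)$ moves.

**Proposition III.2 [1], [12].** In a strongly connected digraph with $\nu$ vertices, a move against the direction of an arc can be replaced by $O(\nu^2)$ legal moves with the same effect.

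These legal moves advance the pebbles around a directed cycle through the arc. Consequently, inside a component we may work on its underlying undirected graph.

Assume $\nu\ge2$. Fix a spanning tree $T$ of $G$, **rooted at a leaf** of $T$. Number the vertices $v_1,\dots,v_\nu$ so that parents precede children, and put
$$Z_j=\{v_1,\dots,v_j\},\qquad \Omega_j=V(G)\setminus Z_j.$$
A configuration with $j$ holes is *standard* if its holes form $Z_j$. Every configuration is equivalent to a standard one.

Let $\Gamma_j$ be the group of permutations $\gamma$ of $\Omega_j$ such that $\gamma\circ\mathcal A\approx\mathcal A$ for standard $\mathcal A$. It does not depend on $\mathcal A$, and $\Gamma_0$ is trivial.

A *block* is a bridge or a maximal biconnected subgraph. For a block $B$, let $c_B$ be its vertex nearest to the root, and put $B^\circ=V(B)\setminus\{c_B\}$.

**Theorem III.3.**

1. If $G$ is a cycle and $j\ge1$, then $\Gamma_j$ is generated by the cyclic shift of $\Omega_j$.
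2. (Wilson [17].) The orbits of $\Gamma_1$ are the sets $B^\circ$, and $\Gamma_1$ is the direct product of its restrictions to them. Each restriction is alternating, is symmetric, or has order at most $\max\{\nu,120\}$.
3. ([8]; see [2, Theorem 4] for trees and [19, Theorems 8 and 15] for other graphs.) If $G$ is not a cycle and $j\ge2$, then $\Gamma_j$ is the direct product of the symmetric groups on its orbits.

Wilson's theorem describes the group of one block. The product in item 2 arises because $\Gamma_1$ is generated by leading the hole around the fundamental cycles of $T$, and each such generator acts within one set $B^\circ$. In item 3, the transpositions in $\Gamma_j$ can be listed by Theorem III.1. Hence generators of every $\Gamma_j$ are computable in polynomial time.

## IV. GENERAL DIGRAPHS

### A. Scripts

A *transfer* is a triple $(p,x,y)$, where $p$ is a pebble and $(x,y)$ is an arc between different components. It *leaves* $X$ if $x\in X$ and $y\notin X$. Following Nebel's argument for membership in NP [11], we divide the history of a component at the moments when pebbles enter or leave it.

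**Definition IV.1.** A *script* for a component $C$ is a sequence of *events* of two kinds, with $x\in C$.

- "$p$ leaves from $x$" requires $p$ to be on $x$, and removes it.
- "$p$ enters at $x$" requires $p$ to be absent and $x$ to be empty, and places $p$ on $x$.

An *execution* performs these events in order, with arbitrary moves inside $C$ before, between and after them. It begins with $\mathcal A^s$ restricted to the pebbles that start in $C$. It ends with $\mathcal A^t$ restricted to the pebbles whose targets are in $C$. A script is *executable* if it has an execution.

A sequence of transfers induces a script for each component, by keeping the transfers with an endpoint in it.

**Lemma IV.2 (Gluing Lemma).** An instance is feasible if and only if some sequence of transfers induces an executable script for every component.

*Proof.* The transfers of a solution form such a sequence. Conversely, choose an execution for each component and process the transfers in order. Before $(p,x,y)$, advance the executions of the components of $x$ and $y$ up to the corresponding events. Then $p$ is on $x$ and $y$ is empty, so the transfer is a legal move, and it performs both events. After the last transfer, complete all executions. ∎

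### B. Finding a good order

The next proof adapts the commitment technique of Tamaki [16], extended to submodular functions by Nagamochi [10].

**Lemma IV.3 (Ordering Lemma).** A topological order of width $w$ can be found in time $n^{O(w+1)}$, without knowing $w$ in advance.

*Proof.* Try $\omega=0,1,2,\dots$ in turn. Write $X\leadsto Y$ if $Y$ is obtained from $X$ by adding zero or more components, one at a time, so that every set in this chain is initial and has $\varphi\le\omega$. We must find a chain $\emptyset\leadsto V$ if there is one. By (1), initial sets satisfy
$$\varphi(X\cup Y)+\varphi(X\cap Y)=\varphi(X)+\varphi(Y).\tag{2}$$
Call $W\supsetneq X$ a *shortcut from $X$* if $X\leadsto W$ and $W$ minimizes $\varphi$ among the initial sets between $X$ and $W$.

(a) *If $W$ is a shortcut from $X$ and $X\leadsto Y$, then $W\leadsto W\cup Y$ and $\varphi(W\cup Y)\le\varphi(Y)$.* Each set $X'$ of the chain to $Y$ has $\varphi(X'\cap W)\ge\varphi(W)$. So (2) gives $\varphi(X'\cup W)\le\varphi(X')$.

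(b) *Given a chain $X\leadsto Y$ with $Y\ne X$ and $\varphi(Y)\le\varphi(X)$, a shortcut from $X$ and its chain can be computed in polynomial time.* Let $W$ minimize $\varphi$ among the initial sets between $X$ and $Y$, taking $W=Y$ if possible. By (1), this is a minimum-weight closure problem, solved by one minimum cut [14]. We have $W\neq X$. Each set $X'$ of the chain has $\varphi(X'\cup W)\ge\varphi(W)$, so (2) gives $\varphi(X'\cap W)\le\varphi(X')$. Intersecting the chain with $W$ proves $X\leadsto W$.

Define SEARCH$(X)$ as follows. Try every initial set $X'$ with $\varphi(X')\le\omega$ that is obtained by adding one component to $X$. While $\varphi(X')>\varphi(X)$, replace $X'$ by SEARCH$(X')$, abandoning this attempt if the call fails. If an attempt reaches $\varphi(X')\le\varphi(X)$, return the shortcut given by (b) with $Y=X'$. If none does, fail.

We claim that SEARCH$(X)$ succeeds whenever a set $Y$ as in (b) exists. Use downward induction on $\varphi(X)$, and consider the attempt that begins with the second set of a chain from $X$ to $Y$. Initially, $X'\leadsto Y'$ for some $Y'$ with $\varphi(Y')\le\varphi(X)$. As long as $\varphi(X')>\varphi(X)$, this property makes the recursive call succeed, and (a) preserves it. Each replacement enlarges $X'$, so the loop ends successfully.

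A call makes at most $n^2$ recursive calls, each with a larger value of $\varphi$. It therefore takes time $n^{O(\omega+1)}$. Finally, iterate $X\leftarrow\text{SEARCH}(X)$ from $X=\emptyset$. If $\emptyset\leadsto V$, then (a) maintains $X\leadsto V$. Since $\varphi(V)=0$, no call fails before $V$ is reached. ∎

## V. PATH PLANNER FOR GENERAL DIGRAPHS

We first show how to test a script. Fix a component with underlying graph $G$ on $\nu$ vertices, and a script with $r\le2n$ events. The events separate *phases* $0,\dots,r$. The script determines the set $P_i$ of pebbles present in phase $i$, and hence the number $j_i=\nu-|P_i|$ of holes. Put $J=\max_i j_i$.

We reject the script if an absent pebble leaves, a present pebble enters, some $j_i$ is negative, or $P_r$ is not the required final set. The case $r=0$ is covered by Theorem III.1, and the case $\nu=1$ is trivial. So assume $r\ge1$ and $\nu\ge2$, which gives $J\geq1$. We use the notation of Section III.

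### A. Events on standard configurations

Let $U_j(x)$ be the set of $u\in\Omega_j$ such that, in a standard configuration with $j$ holes, the pebble on $u$ can be brought to $x$.

**Lemma V.1 (Access Lemma).** The set $U_j(x)$ is computable in polynomial time. Given a standard $\mathcal A$ with $\mathcal A(p)\in U_j(x)$, a configuration $\mathcal F\approx\mathcal A$ with $\mathcal F(p)=x$ can be found in polynomial time.

*Proof.* Suppose that $p$ has just moved from $y$ to $x$. The other pebbles occupy a set $O\subseteq V(G)\setminus\{x,y\}$. Let $K_y$ be the set of vertices other than $y$ that are connected to $y$ in $G-x$, and define $K_x$ symmetrically. Then $K_x\cup K_y=V(G)\setminus\{x,y\}$.

With $p$ on $x$, we can redistribute $O$ arbitrarily inside $K_y$, leaving $y$ empty. With $p$ on $y$, we can do the same inside $K_x$. If $K_x$ and $K_y$ intersect, these operations turn $O$ into any set of the same size, because the permutations of two intersecting sets generate all permutations of their union. Thus, whether they intersect or not, $O$ can be turned into any set of the same size with the same value of $|O\cap K_y|$.

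For each neighbor $y$ of $x$ and each possible value, choose one such set. Place $p$ on $x$ and the other pebbles on this set, in any order. Move to a standard configuration and record the position of $p$. Also record $x$ if $x\in\Omega_j$.

Two equivalent standard configurations differ by an element of $\Gamma_j$. Hence $U_j(x)$ is the union of the $\Gamma_j$-orbits of the $O(\nu^2)$ recorded vertices. To find $\mathcal F$, apply an element of $\Gamma_j$ that takes $p$ to a recorded vertex, and reverse the corresponding moves. ∎

Next we describe how to restore the standard form after a deletion. Let $j<J$ and $u\in\Omega_j$. Let $y_1,\dots,y_l=u$ be the vertices of $\Omega_j$ on the tree path from the root to $u$, in this order. Define a bijection $e_{j,u}:\Omega_j\setminus\{u\}\to\Omega_{j+1}$ by
$$y_a\mapsto y_{a+1}\quad(a<l),\qquad v_{j+1}\mapsto y_1\quad(\text{if }v_{j+1}\ne y_1),$$
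with all other vertices fixed. If $\mathcal A$ is standard with $j$ holes and $\mathcal A(p)=u$, then
$$\mathcal A-p\ \approx\ e_{j,u}\circ(\mathcal A-p).\tag{3}$$
Indeed, first shift the pebbles down the path, which empties $y_1$. If $y_1\neq v_{j+1}$, both vertices have parents in the empty subtree $Z_j$. So the pebble on $v_{j+1}$ can travel through $Z_j$ to $y_1$.

Fix standard configurations $\mathcal A_0$ and $\mathcal B_r$ equivalent to the first and last configurations required by Definition IV.1.

**Lemma V.2 (Standard Form Lemma).** The script is executable if and only if there are vertices $u_1,\dots,u_r$ and standard configurations $\mathcal A_i,\mathcal B_i$ of $P_i$, with $\mathcal A_0,\mathcal B_r$ as fixed, such that:

1. $\mathcal B_i=\gamma_i\circ\mathcal A_i$ for some $\gamma_i\in\Gamma_{j_i}$, for $0\le i\le r$;
2. if event $i$ is "$p$ leaves from $x$", then $\mathcal B_{i-1}(p)=u_i\in U_{j_{i-1}}(x)$ and $\mathcal A_i=e_{j_{i-1},u_i}\circ(\mathcal B_{i-1}-p)$;
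3. if event $i$ is "$p$ enters at $x$", then $\mathcal A_i(p)=u_i\in U_{j_i}(x)$ and $\mathcal B_{i-1}=e_{j_i,u_i}\circ(\mathcal A_i-p)$.

From these data, an execution with $O((r+1)\nu^5)$ moves can be computed in polynomial time.

*Proof.* Consider an execution. If event $i$ is a departure of $p$, let $\mathcal F$ be the configuration just before it. Choose a standard $\mathcal B_{i-1}\approx\mathcal F$, and define $u_i$ and $\mathcal A_i$ by item 2. By (3), $\mathcal A_i\approx\mathcal F-p$. Treat arrivals symmetrically, using the configuration just after the event. Then $\mathcal A_i$ and $\mathcal B_i$ are both equivalent to the configurations of phase $i$, which gives item 1.

Conversely, at a departure, Lemma V.1 gives $\mathcal F\approx\mathcal B_{i-1}$ with $\mathcal F(p)=x$. By (3), $\mathcal F-p\approx\mathcal A_i$. Arrivals are symmetric. We thus obtain, for each phase, a first and a last configuration that are equivalent. Join them using Theorem III.1 and Proposition III.2. ∎

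### B. Regions

The next lemma gives one partition that serves for all phases. The gates in its proof are the lower ends of the isthmuses of [8], called hallways in [4].

**Lemma V.3 (Region Lemma).** In polynomial time, $V(G)$ can be partitioned into *regions* $R_1,\dots,R_q$ with the following properties.

(a) $R_1$ contains $Z_J$ and the children of its vertices. The index of the region never decreases along a downward path of $T$.

(b) For every $j\le J$, the sets $R\cap\Omega_j$, with $R$ a region, are invariant under $\Gamma_j$. Moreover, $\Gamma_j$ is the direct product of its restrictions $\Gamma_j^R$ to these sets.

(c) Every region $R$ is large or small. It is *large* if $\Gamma_J^R$ is the alternating or symmetric group on $R\cap\Omega_J$. It is *small* if $|\Gamma_j^R|\le\max\{\nu,120\}$ for all $j\le J$.

*Proof.* If $G$ is a cycle, take one region, which is small.

If $J=1$, take the sets $B^\circ$, ordered by the depth of $c_B$. The root is a leaf of $T$, so it belongs to a unique block, and we add it to the region of that block. Then (a) holds, and (b) and (c) follow from Theorem III.3.

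Now let $J\ge2$ and let $G$ not be a cycle. For $a\in\Omega_J$, let $T_a$ be the subtree rooted at $a$, and let $Y_a$ be the set of proper descendants of $a$. Write $a_1=a$, and let $a_{i+1}$ be the parent of $a_i$. Call $a$ a *gate* if $a_2,\dots,a_J$ exist, the edges $a_1a_2,\dots,a_{J-1}a_J$ are bridges of $G$, and $a_2,\dots,a_{J-1}$ have degree two in $G$.

*Step 1. If $a$ is a gate, then $Y_a$ is invariant under $\Gamma_j$ for every $j\le J$.*

Give level $0$ to $Y_a$, level $i$ to $a_i$ for $1\le i\le J$, and level $J+1$ to the set $W$ of remaining vertices. A move changes the level of a pebble by at most one. In a standard configuration, $Y_a$ is full. Color its pebbles red and the others blue. The number of blue pebbles is $\nu-j-|Y_a|\ge|W|$.

We claim that every red pebble always has a lower level than every blue pebble. A first violation would put a red and a blue pebble on the same level, which must be $0$ or $J+1$. In the first case, a blue pebble enters $Y_a$ while all red pebbles are there. In the second, a red pebble enters $W$ while all blue pebbles are there. In both cases the set being entered is full, a contradiction. Hence no blue pebble ever enters $Y_a$, and Step 1 follows.

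The next two steps show that certain pairs of vertices lie in the same orbit of $\Gamma_J$. Each time, we first reposition the holes without touching the two vertices. We then take the pebble on one vertex to the other by a plan that restores the set of occupied vertices. Finally, we reverse the preparatory moves. The result is an element of $\Gamma_J$.

*Step 2. If $a\in\Omega_J$ is not a gate and $b$ is a child of $a$, then $a$ and $b$ lie in the same orbit.*

Suppose first that $aa_2$ is not a bridge. Let $K$ be the connected part of $G-a$ that contains the root. It contains $a_2$ and all the holes.

- If $b\in K$, some cycle passes consecutively through $b,a,a_2$. Bring a hole to $a_2$ inside $T-T_a$. Then advance every pebble on the cycle to the position of the next pebble. This takes the pebble on $b$ to $a$.
- If $b\notin K$, note that $a$ has two neighbors in $K$, because $aa_2$ lies on a cycle. Bring holes to both, by moves inside $K$. Park the pebbles of $a$ and $b$ on these neighbors, and return them in exchanged positions.

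Suppose now that $aa_2$ is a bridge. Let $a_d$ be the first proper ancestor of $a$ whose degree in $G$ is not two. The edges met on the way are bridges. Such an ancestor exists, since the root has degree one if its only tree edge is a bridge. As $a$ is not a gate, $d<J$.

The vertex $a_d$ cannot have degree one. Otherwise only $d-1$ vertices would lie outside $T_a$, whereas all of $Z_J$ lies there. So $a_d$ has two neighbors $y,z$ other than $a_{d-1}$. By moves inside $T-T_a$, empty the $d+1\le J$ vertices $a_2,\dots,a_d,y,z$. Park the pebbles of $a$ and $b$ on $y$ and $z$, and return them in exchanged positions.

*Step 3. Two vertices $b,b'\in\Omega_J$ lie in the same orbit if they have the same parent $a\in\Omega_J$, or if both have parents in $Z_J$.*

In the first case, empty $a$ and $a_2$ by moves inside $T-Y_a$, and exchange the two pebbles using $a_2$ for parking. In the second case, the interior of the tree path from $b$ to $b'$ is empty. This path avoids the root, which is a leaf of $T$. So we can exchange the pebbles using the root for parking.

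*The partition.* Let $R_1$ consist of the vertices with no gate among their proper ancestors. Group the other vertices according to their nearest proper ancestor that is a gate. Order these regions by the depth of that gate. Since gates lie in $\Omega_J$, property (a) holds.

Each set $R\cap\Omega_j$ is obtained from $\Omega_j$ and the sets $Y_a$ of Step 1 by unions and differences, so it is invariant. By Theorem III.3, each $\Gamma_j$ is the direct product of its restrictions to its orbits. This gives (b).

Starting from a vertex of $R\cap\Omega_J$, climb $T$ until the parent is a gate or belongs to $Z_J$. By Step 2, the orbit does not change along the way. By Step 3, all vertices at which such a climb can stop lie in one orbit. Thus $R\cap\Omega_J$ is empty or is a single orbit, and $R$ is large by Theorem III.3. ∎

### C. Testing a script

Fix vertices $u_1,\dots,u_r$ in the sets $U_j(x)$ required by Lemma V.2. For each phase $i$ and each $v\in\Omega_{j_i}$, create an *input slot* and an *output slot*, both assigned to the region of $v$. They are to be labeled by the pebbles on $v$ in $\mathcal A_i$ and $\mathcal B_i$, respectively. By Lemma V.3(b), the conditions of Lemma V.2 take the following form.

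- **(S1)** Labels are prescribed on the input slots of phase $0$ and the output slots of phase $r$. Each event $i$ also prescribes the label of one slot at $u_i$.
- **(S2)** The map $e_{j,u_i}$ of event $i$ pairs the remaining output slots of phase $i-1$ with the remaining input slots of phase $i$. Such a pair is a *wire*, and its two slots have the same label.
- **(S3)** In each phase $i$ and each region $R$, an element of $\Gamma_{j_i}^R$ carries the input labels to the output labels.

Conversely, induction on the phase shows that any labeling satisfying (S1)–(S3) defines configurations as in Lemma V.2.

A wire is *crossing* if its slots belong to different regions. In the definition of $e_{j,u}$, both $v_{j+1}$ and $y_1$ lie in $R_1$. So the crossing wires of one event correspond to distinct edges of one downward path of $T$. By Lemma V.3(a), we obtain:

$$\text{for each }\ell,\text{ at most }r\text{ wires join }R_1\cup\dots\cup R_\ell\text{ to the other regions.}\tag{4}$$

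In particular, at most $2r$ crossing wires touch any one region.

**Lemma V.4 (Single Region Lemma).** Suppose that labels are given for the crossing wires that touch a region $R$. In time $n^{O(r)}$, one can label the slots of $R$ consistently with these labels and with (S1)–(S3), or determine that this is impossible.

*Proof.* Regard the slots of $R$ on crossing wires as prescribed too. Call prescribed input slots *sources* and prescribed output slots *sinks*. Sources outside phase $0$ and sinks outside phase $r$ are *extra*. There are at most $3r$ extra slots in total.

Let $\gamma=(\gamma_0,\dots,\gamma_r)$ with $\gamma_i\in\Gamma_{j_i}^R$. Following the maps $\gamma_i$ and the wires inside $R$ partitions the slots of $R$ into *threads*, each running from a source to a sink. This defines a bijection $\pi_\gamma$ from sources to sinks. We need a choice of $\gamma$ for which $\pi_\gamma$ preserves labels.

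If $R$ is small, try all choices. There are at most $\max\{\nu,120\}^{r+1}$ of them.

Let $R$ be large. The sources of phase $0$ have distinct labels. So a label-preserving bijection $\pi$ from sources to sinks is determined by its values on the extra sources, and all such bijections can be listed in time $n^{O(r)}$. It remains to test whether a given $\pi$ equals some $\pi_\gamma$.

Call a source *marked* if it is extra or if $\pi$ maps it to an extra sink. There are at most $3r$ marked sources. Let $\pi_{\rm id}$ be the bijection obtained when every $\gamma_i$ is the identity. Composing one $\gamma_i$ with a transposition exchanges the ends of two threads. Hence
$$\operatorname{sgn}(\pi_{\rm id}^{-1}\pi_\gamma)=\prod_i\operatorname{sgn}\gamma_i .\tag{5}$$

We claim that $\pi$ is of the form $\pi_\gamma$ if and only if some $\gamma$ satisfies both of the following conditions.

1. $\pi_\gamma$ agrees with $\pi$ on the marked sources.
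2. If $\Gamma_J^R$ is not the full symmetric group, then $\prod_i\operatorname{sgn}\gamma_i=\operatorname{sgn}(\pi_{\rm id}^{-1}\pi)$.

Necessity follows from (5). For sufficiency, note that $\sigma=\pi_\gamma^{-1}\pi$ fixes the marked sources. By (5) and condition 2, it is even whenever $\Gamma_J^R$ is not the full symmetric group.

The unmarked sources lie in phase $0$. By condition 1, all extra sinks are reached from marked sources. So the threads of unmarked sources end in phase $r$, and they pass through a phase $\tau$ with $j_\tau=J$.

Let $\sigma'$ permute the input positions of these threads in phase $\tau$ as $\sigma$ permutes their sources, and let it fix the rest of $R\cap\Omega_J$. It has the same sign as $\sigma$, so $\sigma'\in\Gamma_J^R$. Replacing $\gamma_\tau$ by $\gamma_\tau\circ\sigma'$ changes $\pi_\gamma$ into $\pi_\gamma\sigma=\pi$. This proves the claim.

Conditions 1 and 2 can be tested by graph search. A state records the current phase, the positions of the marked threads that have begun and not ended, and the product of the signs so far. There are at most $2(r+1)(n+1)^{3r}$ states, and two kinds of transitions.

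- Within phase $i$, apply a generator of $\Gamma_{j_i}^R$ and update the sign.
- Pass to the next phase, provided that each extra sink of the current phase holds the thread assigned to it by $\pi$. These threads end, the other marked threads follow their wires, and the threads of the next phase's extra sources begin.

Start in phase $0$, with sign $+1$ and the marked threads of that phase on their sources. Accept in phase $r$ if all remaining marked threads are on their assigned sinks and condition 2 holds. An accepting path gives $\gamma$, and the correction above gives the labeling. ∎

**Lemma V.5 (Script Lemma).** For a script with $r\le2n$ events, one can decide executability in time $n^{O(r+1)}$. If it is executable, an execution with $O((r+1)\nu^5)$ moves can be found within the same time.

*Proof.* Try all admissible $u_1,\dots,u_r$. There are at most $n^r$ choices. For each choice, process $R_1,\dots,R_q$ in order.

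A state at stage $\ell$ is a labeling of the wires in (4), so there are at most $n^r$ states per stage. Stages $0$ and $q$ have only the empty labeling. Join a state of stage $\ell-1$ to a state of stage $\ell$ if they agree on their common wires and Lemma V.4 succeeds for $R_\ell$. The two states together label every crossing wire that touches $R_\ell$.

Each crossing wire occurs in consecutive stages, so it keeps one label along any path of states. Therefore a path from stage $0$ to stage $q$ exists exactly when (S1)–(S3) can be satisfied. Now apply Lemma V.2. ∎

### D. Algorithm diBW

The algorithm has four steps.

1. Compute a topological order $C_1,\dots,C_m$ of width $w$, by Lemma IV.3.
2. Build a layered graph. The nodes of layer $i$, for $0\le i\le m$, are the sequences of at most $w$ distinct transfers that leave $X_i$.
3. Join $S_{i-1}$ in layer $i-1$ to $S_i$ in layer $i$ if there is a sequence $M_i$ of distinct transfers such that:
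   - every transfer of $M_i$ leaves $X_{i-1}$ or $X_i$;
   - those leaving $X_{i-1}$ form $S_{i-1}$, and those leaving $X_i$ form $S_i$, in order;
   - the script induced by $M_i$ for $C_i$ is executable.
4. If no path joins layer $0$ to layer $m$, report infeasibility. Otherwise, merge the sequences $M_i$ of such a path as in the proof below, and apply Lemma IV.2.

**Theorem V.6.** On any digraph with $n$ vertices, and for any number of holes, diBW decides the feasibility of a MAPF instance of width $w$ in time $n^{O(w+1)}$. For a feasible instance, it also returns a solution with $O((w+1)n^5)$ moves within this time.

*Proof.* Suppose that a solution exists. A pebble never returns to an initial set that it has left. So the transfers of the solution are distinct, and exactly $\varphi(X_i)\le w$ of them leave $X_i$. Let $S_i$ be their subsequence, and let $M_i$ be the subsequence of transfers that leave $X_{i-1}$ or $X_i$. Every transfer with an endpoint in $C_i$ belongs to $M_i$. Hence $S_0,\dots,S_m$ is a path in the layered graph.

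Conversely, take a path with witnesses $M_1,\dots,M_m$. We construct sequences $L_i$ of distinct transfers, starting from the empty sequence $L_0$, with two properties:

- $L_i$ consists of the transfers of $M_1,\dots,M_i$, and contains each of these sequences as a subsequence;
- all transfers of $L_i$ start in $X_i$, and those that leave $X_i$ form $S_i$.

The transfers of $M_i$ outside $S_{i-1}$ start in $C_i$, so they do not occur in $L_{i-1}$. Thus $L_{i-1}$ and $M_i$ share exactly the transfers of $S_{i-1}$, in the same order. Merge them to obtain $L_i$, interleaving arbitrarily between consecutive common elements. A transfer of $L_{i-1}$ that leaves $X_i$ also leaves $X_{i-1}$, so it belongs to $M_i$. This gives the second property.

Consider a transfer of $L_m$ with an endpoint in $C_i$. If it starts in $C_i$, it was added with $M_i$. If it ends in $C_i$, it occurs in $L_{i-1}$ and leaves $X_{i-1}$, so it belongs to $S_{i-1}$ and hence to $M_i$. Therefore $L_m$ and $M_i$ induce the same script for $C_i$. Lemma IV.2 now gives a solution.

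There are at most $n^3$ transfers, and each $M_i$ has length at most $2w\le2n$. All candidates can therefore be listed and tested by Lemma V.5 in time $n^{O(w+1)}$. Summing the lengths of the executions over the components gives the bound on the number of moves. ∎

By Observation II.3, we obtain the following consequence.

**Corollary V.7.** On arbitrary digraphs, MAPF can be decided and solved in time $n^{O(\min\{h,\mu\}+1)}$. In particular, it is polynomial for every fixed number of holes, and for every fixed number of pebbles that change component.

When $w=0$, no transfers occur. Applying the test of [19] to each component then decides feasibility in linear time, as in [1].

## VI. LOWER BOUND

We show that the exponent in Theorem V.6 has the right order, assuming ETH. The reduction has the form of Marx's Grid Tiling [9]. Paths filled with auxiliary pebbles also appear in Nebel's NP-hardness proof [11].

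**Theorem VI.1.** MAPF feasibility on acyclic digraphs is W[1]-hard with parameter $h$, and also with parameter $w$. Unless ETH fails, it cannot be decided in time $f(h)\,n^{o(h)}$ or $f(w)\,n^{o(w)}$ for any computable function $f$.

*Proof.* Deciding whether an $N$-vertex graph $H$ has a clique of size $k$ is W[1]-hard with parameter $k$ [6]. Under ETH, it cannot be done in time $f(k)N^{o(k)}$ [5]. We construct, in polynomial time, an equivalent acyclic MAPF instance with $O(k^2N^2)$ vertices and $8k-3$ holes. Since $w\le h$, this proves all the assertions. We may assume that $H$ has an edge.

*Construction.* For each *cell* $(a,b)\in\{1,\dots,k\}^2$, put
$$Q_{ab}=\begin{cases}\{(x,x):x\in V(H)\},&a=b,\\ \{(x,y):xy\in E(H)\},&a\ne b.\end{cases}$$
Fix a linear order on each $Q_{ab}$. For each $s\in Q_{ab}$, create three vertices $s^1_{ab},s^2_{ab},s^3_{ab}$.

For $d=2,\dots,2k$ and $i=1,2,3$, join the vertices $s^i_{ab}$ with $a+b=d$ into a directed path $\Pi_d^i$, called a *track*. A track lists its cells by decreasing $a$. Within a cell, tracks with $i=1,3$ use the fixed order, and tracks with $i=2$ use the reverse order. Every vertex of a track except the last holds a pebble, whose target is the next vertex.

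Add the following arcs, whenever their endpoints exist:
$$s^1_{ab}\to s^2_{ab}\to s^3_{ab},\qquad (x,y)^2_{ab}\to(x,y')^1_{a,b+1},\qquad (x,y)^3_{ab}\to(x',y)^1_{a+1,b}.$$

Finally, add $2k$ pebbles, called *travelers*, each with a new start vertex and a new target vertex.

- Row traveler $a$ has arcs from its start to all vertices $s^1_{a1}$, and from all vertices $s^2_{ak}$ to its target.
- Column traveler $b$ has arcs from its start to all vertices $s^1_{1b}$, and from all vertices $s^3_{kb}$ to its target.

Arcs between tracks increase $(d,i)$ lexicographically, so the digraph is acyclic. It has $3(2k-1)+2k=8k-3$ holes.

*A solution gives a clique.* A track pebble cannot leave its track, since it could not return. Thus each track always has exactly one vertex not occupied by its own pebbles. This *gap* can only move backward. A traveler can enter a track only at the gap, and the track is then full. So a track holds at most one traveler at a time, and that traveler leaves from the vertex at which it entered.

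In particular, travelers never use track arcs. Along the other arcs, the cell coordinates never decrease. Hence row traveler $a$ visits the cells $(a,1),\dots,(a,k)$, and column traveler $b$ visits $(1,b),\dots,(k,b)$.

Consider the two travelers that visit cell $(a,b)$, and put $d=a+b$. Let the first of them to enter $\Pi_d^1$ use $s\in Q_{ab}$, and let the second use $s'$. The first moves to $\Pi_d^2$ before the second enters $\Pi_d^1$, so it is also first on $\Pi_d^2$. Since gaps only move backward, $s'$ is no later than $s$ on both tracks. These tracks order $Q_{ab}$ oppositely, so $s=s'$.

Each cell therefore selects one pair. Its first entry is constant along a row, and its second entry is constant along a column. So the selected pairs have the form $(x_a,y_b)$. The diagonal cells give $x_a=y_a$. The other cells show that $x_1,\dots,x_k$ form a clique.

*A clique gives a solution.* Given a clique $x_1,\dots,x_k$, select the pair $(x_a,x_b)$ in cell $(a,b)$. Perform rounds $a=1,\dots,k$. Before round $a$, column traveler $b$ waits at its start if $a=1$. Otherwise, it waits on the selected vertex of cell $(a-1,b)$ in $\Pi^3_{a+b-1}$. Round $a$ has two parts.

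1. For every $b$, advance track pebbles until the gaps of $\Pi^1_{a+b}$ and $\Pi^2_{a+b}$ are on the selected vertices of cell $(a,b)$. These tracks are distinct and hold no traveler. Move row traveler $a$ through these vertices to its target.
2. For $b=k,\dots,1$, bring the gap of $\Pi^3_{a+b}$ to the selected vertex of cell $(a,b)$. This track holds no traveler, since column traveler $b+1$, if it exists, has already moved on. Move column traveler $b$ through the first two selected vertices of the cell to the third.

A gap meets the cells of its track in increasing order of $a$, so all these gap movements go backward, as required. After round $k$, move the column travelers to their targets. Then advance all remaining track pebbles to theirs. ∎

## VII. CONCLUSIONS AND FUTURE WORK

Strong connectivity can be replaced by a bound on the number of pebbles that must cross the cuts between components. MAPF on any digraph can be decided and solved in time $n^{O(w+1)}$ (Theorem V.6), and hence in polynomial time for every fixed number of holes (Corollary V.7). Under ETH, the exponent is optimal up to a constant factor (Theorem VI.1).

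These are worst-case results. We have not implemented diBW, and we have optimized neither the constant in the exponent nor the length of the plans. Natural next steps are to determine that constant and to extend the algorithm to the model with synchronous rotations.

## References

[1] S. Ardizzoni, I. Saccani, L. Consolini, M. Locatelli. Multi-agent path finding on strongly connected digraphs: feasibility and solution algorithms. arXiv:2209.04286, 2022. A journal version appeared in *Artificial Intelligence*.

[2] V. Auletta, A. Monti, M. Parente, P. Persiano. A linear-time algorithm for the feasibility of pebble motion on trees. *Algorithmica* 23, 223–245, 1999.

[3] A. Botea, D. Bonusi, P. Surynek. Solving multi-agent path finding on strongly biconnected digraphs. *J. Artificial Intelligence Research* 62, 273–314, 2018.

[4] F. Brunck, M. Kwan. Books, hallways and social butterflies: a note on sliding block puzzles. arXiv:2303.09459, 2023.

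[5] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Computer and System Sciences* 72, 1346–1367, 2006.

[6] R. Downey, M. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoretical Computer Science* 141, 109–131, 1995.

[7] G. Goraly, R. Hassin. Multi-color pebble motion on graphs. *Algorithmica* 58, 610–636, 2010.

[8] D. Kornhauser, G. Miller, P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *FOCS*, 241–250, 1984.

[9] D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.

[10] H. Nagamochi. Linear layouts in submodular systems. *ISAAC*, 2012.

[11] B. Nebel. On the computational complexity of multi-agent pathfinding on directed graphs. *ICAPS*, 212–216, 2020.

[12] B. Nebel. The small solution hypothesis for MAPF on strongly connected directed graphs is true. *ICAPS*, 2023.

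[13] B. Nebel. The computational complexity of multi-agent pathfinding on directed graphs. *Artificial Intelligence* 328, 2024.

[14] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 1268–1272, 1976.

[16] H. Tamaki. A polynomial time algorithm for bounded directed pathwidth. *WG*, 2011.

[17] R. M. Wilson. Graph puzzles, homotopy, and the alternating group. *J. Combinatorial Theory, Series B* 16, 86–96, 1974.

[18] Z. Wu, S. Grumbach. Feasibility of motion planning on acyclic and strongly connected directed graphs. *Discrete Applied Mathematics* 158, 1017–1028, 2010.

[19] J. Yu. A linear time algorithm for the feasibility of pebble motion on graphs. arXiv:1301.2342, 2013.
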